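# The Price of Linearity in Hidden Markov Modeling with Equal Exit Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-HMM update tracks a changing state through a nonlinear recursion on log-beliefs, and experiments show it outperforming its own linearization. We ask whether the advantage survives against the best linear rule, with arbitrary features and unlimited memory. For a small exit probability α, the answer depends only on the Kullback–Leibler divergences between the states. If they are all equal, the best linear rule loses a factor $1+\Theta(1/\sqrt{\log(1/\alpha)})$ in error probability. In every other case, it loses a factor bounded away from one. This factor is at most $9/8$ for two states, is uniformly bounded for three, and can be arbitrarily large for four. For $M$ closely and equally spaced Bernoulli hypotheses, it grows like $12M/\pi^2$.

## I. Introduction and Related Work

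In social learning, agents combine private observations with their neighbors' messages to identify a hidden state. If the state can change, old evidence has to be forgotten. Adaptive social learning (ASL) [2] forgets by discounting log-beliefs linearly, while hidden Markov strategies [3] use a nonlinear prediction step. Sui, Zheng, Leng and Vlaski [1] connected the two. They showed that their Diffusion α-HMM linearizes to an ASL-type recursion, and they attributed its higher accuracy in experiments to the nonlinearity. That comparison involves only exponential discounting, so it leaves open whether a better linear filter would close the gap.

We consider $N$ agents and a state set $\{0,\dots,M-1\}$, with $M\ge2$. The true state $\theta_i^\star$, $i\in\mathbb Z$, is a stationary Markov chain that moves to each other state with probability $\alpha$. Given the chain, the observations $\xi_{k,i}$ are independent across agents and times, with densities $L_k(\cdot|\theta_i^\star)$. In state $a$, the pooled observation $\xi_i\in\Xi$ has density $f_a=\prod_kL_k(\cdot|a)$, and $\mathbb E_a$ denotes expectation under $f_a$. For $a\ne b$, put
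$$
\ell_{ab}=\log\frac{f_b}{f_a},\qquad D_{ab}=\mathbb E_b\ell_{ab}=D_{\rm KL}(f_b\|f_a).
$$
Thus $D_{ab}$ is the rate at which evidence accumulates after a switch from $a$ to $b$. The following assumptions hold throughout.

**Assumption 1 (Global identifiability).** The distributions $f_0,\dots,f_{M-1}$ are distinct.

**Assumption 2 (Light tails).** The likelihoods are strictly positive, and there is $s_0>0$ such that $\mathbb E_c\exp(s_0|\ell_{ab}|)<\infty$ for all $a,b,c$.

Assumption 2 covers bounded log-likelihood ratios and Gaussian models. We fix the model, let $\alpha\to0$, and write $\lambda=\log(1/\alpha)$. Constants may depend on the model.

### A. The α-HMM Benchmark

Applied to the pooled observations, the α-HMM update of [1] is
$$
\mu_i(a)\propto\big((1-\alpha M)\mu_{i-1}(a)+\alpha\big)f_a(\xi_i).\tag{1}
$$
This is the exact filter for our chain. Its steady-state error probability $p^\star(\alpha)$ is therefore the smallest among all estimators of $\theta_i^\star$ based on $(\xi_j)_{j\le i}$.

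### B. Linear Rules

**Definition 1.** A *linear rule* selects the state $\hat\theta$ that maximizes
$$
S_i(a)=\sum_{n\ge0}\sum_{k=1}^Ng_{k,n}(a,\xi_{k,i-n}),\tag{2}
$$
with ties going to the smallest index. The $g_{k,n}$ are arbitrary real measurable functions for which the series converges almost surely. They may depend on $\alpha$ and on the model.

For example, agent $j$ in the linearized Diffusion α-HMM, with combination matrix $A$, uses
$$
g_{k,n}(a,\xi)=(1-\alpha M)^n[A^{n+1}]_{kj}\log L_k(\xi|a).
$$
The class also contains ASL, sliding windows, and stable linear recurrences of any dimension with a nonlinear encoding of each observation and an affine readout. It excludes nonlinear readouts and input-dependent gates. Our lower bounds do not use additivity over $k$.

Let $p^{\rm lin}(\alpha)$ be the infimum of the error probability over linear rules. The *price of linearity* is
$$
\rho(\alpha)=\frac{p^{\rm lin}(\alpha)}{p^\star(\alpha)},\qquad \underline\rho=\liminf_{\alpha\to0}\rho(\alpha),\qquad\overline\rho=\limsup_{\alpha\to0}\rho(\alpha).
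$$

**Remark 1.** On a strongly connected network, every agent can evaluate (1) or (2) with a delay of at most $N$ steps, by relaying log-likelihoods or partial scores. The delay adds only $O(\alpha)$ to the error probability, which affects none of our results. The price therefore measures the effect of linearity separately from that of the topology.

Khasminskii and Zeitouni [4] found the leading term of the optimal error, which has order $\alpha\lambda$. Linear rules are known to attain this order, both in social learning [5] and in linear recurrent networks [6]. The closest work is that of Pambukyan and Nersisyan [7]. For two symmetric Gaussian regimes with a common variance, they show that a uniform window loses a factor 2 and that exponential weights lose at most $2\log2$. They also construct a linear rule that is optimal to first order, with a relative excess of $O(\lambda^{-1/4})$ [7, Prop. 3.5].

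We first determine all models in which a linear rule is optimal to first order. In those models we improve the excess to $\lambda^{-1/2}$ and prove that this order is best possible. We then study how large the price can be in the remaining models.

## II. Error Analysis

Define
$$
C^\star=\sum_{a\ne b}\frac1{D_{ab}},\qquad d=\min_{a\ne b}D_{ab},
$$
where the sum runs over ordered pairs. We need the formula of [4] with a remainder estimate.

**Lemma 1.** $p^\star(\alpha)=\dfrac\alpha M\big(C^\star\lambda+o(\sqrt\lambda)\big)$.

*Proof.* See Appendix A. ∎

Call the model *equidistant* if $D_{ab}$ has the same value for all ordered pairs $a\ne b$.

**Theorem 1.**

(a) If the model is equidistant, there are constants $c_1,c_2>0$ such that, for all small $\alpha$,
$$
1+\frac{c_1}{\sqrt\lambda}\le\rho(\alpha)\le1+\frac{c_2}{\sqrt\lambda}.
$$

(b) If the model is not equidistant, then $\underline\rho>1$.

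*Proof.* See Appendix B. ∎

The upper bound in (a) only requires a new forgetting profile. The rule is $S_i(a)=\sum_nw_n\log f_a(\xi_{i-n})$, where $w_n=1$ for about $\lambda/d$ steps and then decays polynomially. The tail has almost the same total weight as the flat part, but much less noise. It supplies a bias of about $\lambda$ toward the previous state, as the floor $\alpha$ does in (1).

The obstruction in (b) is a conflict between time scales. To follow a switch from $a$ to $b$ optimally, the difference $S_i(b)-S_i(a)$ must act as a likelihood-ratio test on the last $\lambda/D_{ab}$ observations. Score differences sum to zero around every cycle of states, and the proof shows that this is incompatible with unequal window lengths.

The next theorem bounds the cost of this conflict.

**Theorem 2.**

(a) If the $M$ tuples $(L_k(\cdot|a))_{k=1}^N$ are affinely independent, then
$$
\overline\rho\le\frac{M(M-1)}{dC^\star}\le M(M-1).
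$$

(b) If $M=2$ and $x=\min(D_{01},D_{10})/\max(D_{01},D_{10})$, then
$$
\overline\rho\le\frac{1+3x}{(1+x)^2}\le\frac98.
$$

(c) If $M=3$, then $\overline\rho\le288$ for every model.

(d) For each $M\ge4$, $\underline\rho$ is unbounded over models with one agent and three observation symbols.

*Proof.* See Appendix C. ∎

Thus the worst-case price is finite exactly when $M\le3$. We do not claim that the constants $9/8$ and $288$ are sharp.

## III. Examples

Suppose first that there is one agent per state, and that each agent observes the indicator of its own state in Gaussian noise of common variance. This model is equidistant, so the nonlinearity improves the error only at second order. The same holds for an $M$-ary symmetric channel and for two Gaussians with a common variance. For two centered Gaussians with different variances, $D_{01}\ne D_{10}$, and hence $1<\underline\rho\le\overline\rho\le9/8$.

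Next, take the five-agent likelihoods of [1, Table I] as the data-generating model. The mean vectors are $(0,0,0,0,0)$, $(1,1,0,1,0)$ and $(2,1,2,0,0)$, so the divergences are in the ratio $3:9:6$. Theorems 1(b) and 2(a) give $1<\underline\rho\le\overline\rho\le18/11$ at every noise level. No choice of weights, features or combination matrix lets a linear rule match (1) in this model.

Finally, consider a finely quantized scalar parameter.

**Theorem 3.** Let $N=1$, and let $f_a$ be the Bernoulli law with mean $1/2+a/M^2$. As $M\to\infty$, both $\underline\rho$ and $\overline\rho$ equal $(12/\pi^2+o(1))M$.

*Proof.* See Appendix D. ∎

Here a plain sliding window is asymptotically the best linear rule. The α-HMM follows large jumps much faster than small ones, which no reliable linear rule can do in this model.

## Appendix A: Proof of Lemma 1

**Decomposition of the error.** Fix the time $i$, and call $y_n=\xi_{i-n}$ the observation of *age* $n$. Let $n_0\le\lambda^3$ be an integer. Unless stated otherwise, $n_0=\lceil\kappa\lambda\rceil$, where the constant $\kappa$ is as large as the argument requires.

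Let $P^a$ be the law of $(y_n)_{n\ge0}$ given that the state is $a$ at all ages below $n_0$. For $1\le t<n_0$, let $P_t^{ab}$ be its law given that the state is $b$ at ages $0,\dots,t-1$ and $a$ at ages $t,\dots,n_0-1$. Under both laws, $y_0,\dots,y_{n_0-1}$ are independent of each other and of the older observations. The older observations have the same distribution under both.

For any estimator, put $p^a=P^a(\hat\theta\ne a)$ and $p_t^{ab}=P_t^{ab}(\hat\theta\ne b)$. Conditioning on zero, one, or several switches in the window shows that its error probability is
$$
p=\frac{1+O(\alpha n_0)}M\Big(\sum_ap^a+\alpha\sum_{a\ne b}\sum_{t=1}^{n_0-1}p_t^{ab}\Big)+O(\alpha^2n_0^2).\tag{3}
$$

**A random-walk estimate.** Let $W_t^{ab}$ be a sum of $t$ independent copies of $\ell_{ab}$ under $f_b$. For $x=\lambda+O(\log\lambda)$, we claim that
$$
\sum_{t=1}^{n_0-1}\mathbb P(W_t^{ab}\le x)=\frac\lambda{D_{ab}}+o(\sqrt\lambda).\tag{4}
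$$
Put $T=\lambda/D_{ab}$, let $\sigma^2>0$ be the variance of one step, and fix $z>0$. For $t=T+u\sqrt\lambda$ with $|u|\le z$, the central limit theorem gives, uniformly,
$$
\mathbb P(W_t^{ab}\le x)=\Phi(-uD_{ab}^{3/2}/\sigma)+o(1),
$$
where $\Phi$ is the standard normal distribution function. By symmetry, these terms sum to $z\sqrt\lambda+o(\sqrt\lambda)$. By Chebyshev's inequality, every other term differs from $\mathbf 1\{t<T\}$ by $O(\lambda/(t-T)^2)$. These differences sum to $O(\sqrt\lambda/z)$. Letting $z\to\infty$ proves (4).

**Lower bound.** We use a change of measure that is standard in quickest detection [8]. In all lower bounds of this paper we may assume $p\le\alpha\lambda^2$, since otherwise there is nothing to prove. All error terms will be uniform over such estimators.

By (3), $p^a\le2M\alpha\lambda^2$. Put $\lambda_-=\lambda-4\log\lambda$. For any law $Q\ll P^a$, the event $\{\hat\theta\ne a,\ \log(dQ/dP^a)\le\lambda_-\}$ has $Q$-probability at most $e^{\lambda_-}p^a$. Hence
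$$
Q(\hat\theta=a)\ge Q\Big(\log\frac{dQ}{dP^a}\le\lambda_-\Big)-\frac{2M}{\lambda^2}.\tag{5}
$$
Taking $Q=P_t^{ab}$ gives
$$
p_t^{ab}\ge\mathbb P(W_t^{ab}\le\lambda_-)-2M\lambda^{-2}.\tag{6}
$$
The lower bound follows from (3), (4) and (6).

**Upper bound.** Consider the state paths on ages $0,\dots,n_0-1$ with at most one switch. There are at most $M^2n_0$ of them. Score each by its log-likelihood, subtracting $x=\lambda+\log\lambda$ if it has a switch. Output the state at age 0 of the best path.

Let $\beta=\max_{a\ne b}\int\sqrt{f_af_b}<1$. If a path differs from the true one at $j$ ages, its log-likelihood ratio against the true path is at least $-z$ with probability at most $e^{z/2}\beta^j$. Choose $\kappa$ so that $e^{x/2}\beta^{n_0}\le\alpha$.

Under $P^a$, a given path with a switch scores at least as high as the true path with probability at most $e^{-x}$, by Markov's inequality. A wrong constant path does so with probability at most $\alpha$. Thus $p^a=O(\alpha)$.

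Under $P_t^{ab}$, there are three kinds of competitor with a wrong output:

- The constant path $a$ scores at least as high as the true path with probability $\mathbb P(W_t^{ab}\le x)$.
- A constant path $c\notin\{a,b\}$ does so with probability at most $\alpha$.
- A path with a switch and a wrong output differs from the true path at $\min(t,n_0-t)$ ages or more. Indeed, if it equals $b$ at some age below $t$, it equals $b$ at all older ages.

Consequently,
$$
p_t^{ab}\le\mathbb P(W_t^{ab}\le x)+M\alpha+\min\{1,M^2n_0\beta^{\min(t,n_0-t)}\}.
$$
The last term sums over $t$ to $O(\log\lambda)$. Equations (3) and (4) complete the proof. ∎

## Appendix B: Proof of Theorem 1

For a linear rule, write $Z_{ab}=S(b)-S(a)$. Say that $b$ *beats* $a$ if $Z_{ab}>0$, or if $Z_{ab}=0$ and $b<a$. Exactly one of any two states beats the other, and $\hat\theta$ beats all other states.

### 1. The upper bound in (a)

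Let all divergences equal $D$. By Assumption 2, there is a constant $C$ such that
$$
\log\mathbb E_ce^{s(\ell_{ab}-\mathbb E_c\ell_{ab})}\le Cs^2\qquad(|s|\le s_0/2).\tag{7}
$$
Also, $\mathbb E_ae^{s\ell_{ab}}\le1$ for $s\in[0,1]$. After enlarging $C$, we therefore have
$$
\log\mathbb E_ae^{s\ell_{ab}}\le-Ds+Cs^2\qquad(0\le s\le1).\tag{8}
$$

For integers $u\ge0$, put $v_u=(1+u/\sqrt\lambda)^{-2/3}$ and $V_u=\sum_{j<u}v_j$. Comparison with integrals gives
$$
\sum_{u\ge0}v_u^2\le1+3\sqrt\lambda,\qquad V_u\ge3\sqrt\lambda\big((1+u/\sqrt\lambda)^{1/3}-1\big).
$$
Let $U$ be the least integer with $DV_U\ge\lambda+C(1+3\sqrt\lambda)$, and let $T=\lceil V_U\rceil$. Then $U=O(\lambda^2)$ and $T=\lambda/D+O(\sqrt\lambda)$. Take $n_0=T+U$ and
$$
S(a)=\sum_{n<n_0}w_n\log f_a(y_n),\qquad w_n=\begin{cases}1,&n<T,\\ v_{n-T},&n\ge T.\end{cases}
$$

Since $\mathbb E_ae^{\ell_{ab}}=1$, Markov's inequality and (8) give
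$$
P^a(Z_{ab}\ge0)\le\exp\Big(-DV_U+C\sum_uv_u^2\Big)\le\alpha.
$$
Thus $p^a=O(\alpha)$.

Now work under $P_t^{ab}$, with $t=T+u$ and $0\le u<U$. The mean of $S(b)-S(a)$ is
$$
D(T+V_u)-D(V_U-V_u)\ge2DV_u.
$$
For $c\notin\{a,b\}$, equidistance gives $\mathbb E_a\log(f_b/f_c)=0$. The mean of $S(b)-S(c)$ is therefore $D(T+V_u)\ge2DV_u$.

Since $\sum_nw_n^2=O(\lambda)$, a Chernoff bound with parameter $\lambda^{-1/2}$, together with (7), yields
$$
p_{T+u}^{ab}\le C'e^{-2DV_u/\sqrt\lambda}\le C''\exp\big(-6D(1+u/\sqrt\lambda)^{1/3}\big).
$$
These terms sum to $O(\sqrt\lambda)$. Bounding the terms with $t<T$ by one, we get $\sum_tp_t^{ab}\le\lambda/D+O(\sqrt\lambda)$. The upper bound follows from (3) and Lemma 1.

### 2. An obstruction on cycles

Let $\Gamma$ be a directed cycle through two or three distinct states. Give each edge $e=(a,b)$ a rank $r_e\in\{1,\dots,R\}$, using every rank. Call the ranked cycle *frustrated* if, for each $r$, no nontrivial nonnegative combination of $\{\ell_e:r_e=r\}$ is almost everywhere constant.

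Given disjoint sets of ages $I_1,\dots,I_R\subset[0,n_0)$, say that $t<n_0$ *fits* $e$ if $[0,t)$ contains $I_r$ for $r\le r_e$ and is disjoint from $I_r$ for $r>r_e$.

**Lemma 2.** For a frustrated cycle, there are an integer $m$ and a constant $g>0$, independent of $\alpha$ and of the rule, with the following property. Suppose that $|I_r|\ge mB$ for all $r$, where $B$ is an integer with $B/\log\lambda\to\infty$. Then every linear rule with $p\le\alpha\lambda^2$ has an edge $(a,b)\in\Gamma$ such that
$$
p_t^{ab}\ge\mathbb P(W_t^{ab}\le\lambda+gB)-o(1),\tag{9}
$$
uniformly over the values of $t$ that fit this edge.

*Proof.* We find a modification of the data that lowers the log-likelihood ratio of every edge. It cannot lower every score difference, because these sum to zero.

*Step 1: the modification.* Let $\varphi_r(\xi)\in\mathbb R^\Gamma$ have coordinates $\ell_e(\xi)\mathbf 1\{r\le r_e\}$. Let $K_r$ be the support of its law, which is the same in every state. Let $\mathcal V$ be the linear span of $\bigcup_r(K_r-K_r)$.

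Suppose that a vector $u\ge0$ is orthogonal to $\mathcal V$. Then $\sum_{e:r_e\ge r}u_e\ell_e$ is almost everywhere constant for each $r$. Subtracting consecutive sums and using frustration gives $u=0$. Gordan's theorem states that a subspace contains a strictly positive vector unless it is orthogonal to a nonzero nonnegative vector. So $\mathcal V$ contains a strictly positive vector.

Write this vector as a finite combination of elements of the sets $K_r-K_r$. Approximate the coefficients by rationals and clear denominators. Each $K_r-K_r$ is symmetric and contains zero. We therefore obtain an integer $m$ and points $z_{r,j},z'_{r,j}\in K_r$ such that
$$
\sum_{r=1}^R\sum_{j=1}^m(z_{r,j}-z'_{r,j})
$$
is strictly positive.

For $x\in\Xi^{Rm}$, put $\Lambda_e(x)=\sum_{r\le r_e}\sum_{j=1}^m\ell_e(x_{r,j})$. Taking products of preimages of small balls around these support points gives $\gamma>0$ and sets $X,X'\subset\Xi^{Rm}$ of positive measure with
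$$
\Lambda_e(x')\le\Lambda_e(x)-\gamma\qquad(x\in X,\ x'\in X',\ e\in\Gamma).\tag{10}
$$

For $e=(a,b)$, let $Q_e$ be the product law under which $x_{r,j}\sim f_b$ for $r\le r_e$, and $x_{r,j}\sim f_a$ otherwise. Let $\nu$ be the measure whose density is the minimum of the densities of the $Q_e$. Let $\nu_X$ and $\nu_{X'}$ be its normalized restrictions, and set
$$
\omega=\min\{\nu(X),\nu(X')\}>0,\qquad s=\min\{1/2,\omega\gamma/6\},\qquad g=s^2/6.
$$

*Step 2: choosing the edge.* Form $B$ disjoint blocks, each with $m$ ages from every $I_r$. For a given block, let $G_e(x)$ be its contribution to $Z_e$ when its observations equal $x$. Since $\Gamma$ is a cycle, $\sum_eG_e\equiv0$. The sets
$$
H_e=\{(x,x')\in X\times X':G_e(x')\ge G_e(x)\}
$$
therefore cover $X\times X'$, and one of them has $\nu_X\otimes\nu_{X'}$-measure at least $1/3$. Some edge $e=(a,b)$ has this property for $B'\ge B/3$ of the blocks. Fix that edge and those blocks.

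*Step 3: moving mass.* On a selected block, let $\pi=\omega\mathbf 1_{H_e}\,\nu_X\otimes\nu_{X'}$, with marginals $\pi_1$ and $\pi_2$. Both marginals are at most $Q_e$. Hence
$$
Q'=Q_e+s(\pi_2-\pi_1)
$$
is a probability law with $|dQ'/dQ_e-1|\le s$. Couple $Q_e$ with $Q'$ by using $s\pi$ and placing the remaining mass $Q_e-s\pi_1$ on the diagonal. Under this coupling, $G_e$ never decreases.

The log-density of $Q'$ with respect to $f_a^{\otimes Rm}$ is $\Lambda_e+\log(dQ'/dQ_e)$. Its variance under $Q'$ is bounded by a constant. By (10) and the bound $D_{\rm KL}(Q'\|Q_e)\le\chi^2(Q'\|Q_e)\le s^2$, its mean is at most
$$
mr_eD_{ab}-s\omega\gamma/3+s^2\le mr_eD_{ab}-s^2.\tag{11}
$$

*Step 4: change of measure.* Let $t$ fit $e$. Under $P_t^{ab}$, every block has law $Q_e$. Define $Q$ by replacing this law with the corresponding $Q'$ on each selected block. The coupling never decreases $Z_{ab}$, so
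$$
p_t^{ab}\ge P_t^{ab}(a\text{ beats }b)\ge Q(a\text{ beats }b)\ge Q(\hat\theta=a).\tag{12}
$$

Put $j=mr_eB'$. Under $Q$, the variable $\log(dQ/dP^a)$ is distributed as an independent sum $W_{t-j}^{ab}+Y$. By (11), $\mathbb EY\le jD_{ab}-2gB$, and $Y$ has variance $O(B)$. Similarly, $W_t^{ab}=W_{t-j}^{ab}+Y'$, where $Y'$ has mean $jD_{ab}$ and variance $O(B)$.

By Chebyshev's inequality, $Y\le Y'-gB-4\log\lambda$ with probability $1-O(1/B)$. Therefore
$$
Q\Big(\log\frac{dQ}{dP^a}\le\lambda_-\Big)\ge\mathbb P(W_t^{ab}\le\lambda+gB)-O(1/B).
$$
Combining this with (5) and (12) proves (9). ∎

### 3. The lower bound in (a)

Give the edges $(0,1)$ and $(1,0)$ ranks 1 and 2. This cycle is frustrated because $\ell_{01}$ is not constant. With $T=\lambda/D$, take the sets of integer ages
$$
I_1=[0,T/2),\qquad I_2=[T,T+\sqrt\lambda),
$$
and let $B=\lfloor\sqrt\lambda/(2m)\rfloor$.

Every $t\in[T-\sqrt\lambda,T]$ fits the first edge, and every $t\in[T+\sqrt\lambda,T+2\sqrt\lambda]$ fits the second. On either range, the central limit theorem gives
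$$
\mathbb P(\lambda_-<W_t^{ab}\le\lambda+gB)\ge c_0
$$
for a constant $c_0>0$ and all small $\alpha$. Whichever edge Lemma 2 selects, (9) improves (6) by $c_0-o(1)$ for at least $\sqrt\lambda-1$ values of $t$. By (3) and (4),
$$
p^{\rm lin}(\alpha)\ge\frac\alpha M\big(C^\star\lambda+(c_0-o(1))\sqrt\lambda\big).
$$
Lemma 1 now gives the claim.

### 4. Proof of (b)

If $D_{ab}\ne D_{ba}$ for some pair, let $\Gamma$ be the cycle on that pair. Otherwise the divergences are symmetric but not all equal. In that case, let $\Gamma$ be a directed triangle whose divergences are not all equal. Let $\tau_1<\dots<\tau_R$ be the distinct values of $1/D_e$ on $\Gamma$, and define the ranks by $1/D_e=\tau_{r_e}$.

We check that $\Gamma$ is frustrated. No single $\ell_e$ is constant, and $R\ge2$. The only possible failure is thus a pair of triangle edges $(a,b)$ and $(b,c)$ of equal rank, with
$$
\ell_{bc}=s\ell_{ba}+\text{const},\qquad s>0.
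$$
By symmetry and equality of ranks, $J=D_{ab}+D_{ba}$ also equals $D_{bc}+D_{cb}$. Writing $\ell=\ell_{ba}$, we get $\mathbb E_a\ell-\mathbb E_b\ell=J$ and $\mathbb E_c\ell-\mathbb E_b\ell=J/s$. Since $\ell_{ac}=(s-1)\ell+\text{const}$,
$$
D_{ac}+D_{ca}=(s-1)(\mathbb E_c\ell-\mathbb E_a\ell)=-\frac{(s-1)^2}sJ\le0.
$$
This contradicts Assumption 1, so $\Gamma$ is frustrated.

Put $\tau_0=0$ and $\delta=\frac12\min_r(\tau_r-\tau_{r-1})$. Take
$$
I_r=[(\tau_r-\delta)\lambda,\tau_r\lambda),\qquad B=\lfloor\delta\lambda/(2m)\rfloor.
$$
Choose $\eta\in(0,\delta)$ with $\eta\max_eD_e<g\delta/(2m)$. Every $t\in[\lambda/D_e,(1/D_e+\eta)\lambda]$ fits $e$. On this range, the right side of (9) tends to one uniformly, by Chebyshev's inequality.

Using (6) for smaller $t$, the selected edge satisfies $\sum_tp_t^e\ge(1/D_e+\eta-o(1))\lambda$. Applying (4) and (6) to all other pairs gives $\underline\rho\ge1+\eta/C^\star$. ∎

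## Appendix C: Proof of Theorem 2

### 1. Proof of (a)

Every likelihood has mass one, so affine independence implies linear independence. By duality, there are bounded functions $\phi_b(\xi)=\sum_k\phi_{b,k}(\xi_k)$ with $\mathbb E_a\phi_b=\mathbf 1\{a=b\}$.

Fix $\eta\in(0,1)$. Put $T=\lceil(1+2\eta)\lambda/d\rceil$, $T'=\lceil K\lambda\rceil$ and $n_0=T+T'$, where $K$ is a large constant. Use the scores
$$
S(b)=\sum_{n<T}\log f_b(y_n)+\frac{(1+\eta)\lambda}{T'}\sum_{T\le n<n_0}\phi_b(y_n).\tag{13}
$$
For $K$ large enough, Markov's inequality and Hoeffding's lemma give
$$
P^a(Z_{ab}\ge0)\le\exp\big(-(1+\eta)\lambda+C\lambda^2/T'\big)\le\alpha.
$$

Under any $P_t^{ab}$, all score differences have variance $O(\lambda)$. If $t\ge T$ and $c\ne b$, the mean of $S(b)-S(c)$ is at least $Td-(1+\eta)\lambda\ge\eta\lambda$. Hence $p_t^{ab}=O(1/\lambda)$ for $t\ge T$, and $\sum_tp_t^{ab}\le T+O(1)$. Apply (3) and Lemma 1, and let $\eta\to0$. The second inequality in (a) follows from $C^\star\ge1/d$.

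### 2. Proof of (b)

Two distinct tuples are affinely independent, so (13) is available. Label the states so that $D_{10}=d\le D_{01}=D$. Under $P_t^{01}$ with $t\le T$, the mean of $Z_{01}$ is
$$
tD-(T-t)d-(1+\eta)\lambda.
$$
This is at least $\eta\lambda-d$ once $t\ge(2+4\eta)\lambda/(D+d)$. Arguing as in (a), we obtain
$$
\overline\rho\le\frac{1/d+2/(D+d)}{1/d+1/D}=\frac{1+3x}{(1+x)^2}.
$$
Finally, $9(1+x)^2-8(1+3x)=(3x-1)^2\ge0$.

### 3. Proof of (c)

For any model, define the metric $h_{ab}$ and its minimum $h$ by
$$
h_{ab}^2=\sum_k\int\Big(\sqrt{L_k(\cdot|a)}-\sqrt{L_k(\cdot|b)}\Big)^2,\qquad h=\min_{a\ne b}h_{ab}.
$$
Then $\int\sqrt{f_af_b}\le e^{-h^2/2}$. The sliding window $S(b)=\sum_{n<n_0}\log f_b(y_n)$, with $n_0=\lceil2\lambda/h^2\rceil$, therefore has $p^a\le M\alpha$. By (3) and Lemma 1,
$$
\overline\rho\le\frac{2M(M-1)}{h^2C^\star}.\tag{14}
$$

Now let $M=3$. In the affinely independent case, (a) gives $\overline\rho\le6$. Otherwise, after relabeling, there is $u\in(0,1/2]$ with
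$$
L_k(\cdot|1)=(1-u)L_k(\cdot|0)+uL_k(\cdot|2)\qquad\text{for all }k.
$$
Convexity of the squared Hellinger distance gives $h_{02}\ge\sqrt2\,h_{01}$. The triangle inequality then gives $h_{12}\ge(\sqrt2-1)h_{01}$. Hence $h^2\ge h_{01}^2/6$.

The ratio $z=L_k(\cdot|0)/L_k(\cdot|1)$ is at most 2. From $\log z\le2(\sqrt z-1)$ we get
$$
z\log z-z+1\le(2\sqrt z+1)(\sqrt z-1)^2\le4(\sqrt z-1)^2.
$$
Integrating against $L_k(\cdot|1)$ and summing over $k$ gives $D_{10}\le4h_{01}^2$. Thus $h^2C^\star\ge h^2/D_{10}\ge1/24$, and (14) gives $\overline\rho\le288$.

### 4. An obstruction from mixtures

Let $N=1$ and let $\Xi$ be finite. In either direction of time, the equal-exit chain can be generated by redrawing the state uniformly with probability $M\alpha$ at each step. Move backward from age $n_0-1$, and let $n_1\ge n_0$ be the first age at which the state is redrawn. The law of the *remote past* $(n_1,(y_n)_{n\ge n_1})$ does not depend on the states at ages below $n_0$.

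For distributions $q,\tilde q$ on $\Xi$, define $P_t[q,\tilde q]$ as follows. Draw the remote past. Then draw independently $y_n\sim q$ for $n<t$, and $y_n\sim\tilde q$ for $t\le n<n_1$. In particular, $P_t^{ab}=P_t[f_b,f_a]$ and $P^a=P_t[f_a,f_a]$. The scores converge under all these laws, since only finitely many observations are altered.

For fixed $q$ and $\eta>0$, equation (5) and Chebyshev's inequality give
$$
P_t[q,f_a](\hat\theta=a)\to1\quad\text{uniformly over }t<n_0\text{ with }tD_{\rm KL}(q\|f_a)\le(1-\eta)\lambda.\tag{15}
$$

The next lemma is a randomized version of the trading argument for weighted voting rules [9].

**Lemma 3.** Let $K\ge2$ be an integer, let $a\ne b$, and suppose that
$$
f_a=\tfrac1K\tilde q+(1-\tfrac1K)\tilde q',\qquad\bar q=\tfrac1Kq+(1-\tfrac1K)q'.
$$
Then every linear rule with $p\le\alpha\lambda^2$ satisfies
$$
P_t[q,\tilde q](b\text{ beats }a)+P_t[q',\tilde q'](b\text{ beats }a)\le1+o(1),
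$$
uniformly over $t<n_0$ with $tD_{\rm KL}(\bar q\|f_a)\le(1-\eta)\lambda$.

*Proof.* Draw $y\sim P_t[q,\tilde q]$ and $y'\sim P_t[q',\tilde q']$ with a common remote past, and independently given that past. Give each age below $n_1$ an independent uniform label in $\{1,\dots,K\}$. Let $y^{(j)}$ agree with $y$ at ages labeled $j$, and with $y'$ elsewhere.

Each $y^{(j)}$ has law $P_t[\bar q,f_a]$. By additivity,
$$
\sum_{j=1}^KZ_{ab}(y^{(j)})=Z_{ab}(y)+(K-1)Z_{ab}(y').
$$
If $b$ beats $a$ at both $y$ and $y'$, it therefore does so at some $y^{(j)}$. By (15) and a union bound, this has probability $o(1)$. ∎

### 5. Proof of (d)

Fix an integer $K\ge2$, and put $\tau=1/(1+e^K)$. On the alphabet $\{*,+,-\}$, let $q_s^\pm$ give mass $1-s$ to $*$, mass $s(1-\tau)$ to $\pm$, and mass $s\tau$ to $\mp$. Define
$$
f_0=q^+_{1/(2K)},\qquad f_1=q^-_{1/(2K)},\qquad f_2=q^+_{1/2},\qquad f_3=q^-_{1/2}.
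$$
For $a\ge4$, let $f_a=q^+_{a/(a+1)}$. Each state thus consists of a sign and an erasure rate.

We have
$$
D_{01}=D_{10}=\tfrac12\tanh(K/2),\qquad D_{23}=D_{32}=\tfrac K2\tanh(K/2).
$$
For every other pair, the erasure probabilities differ by at least a positive constant depending only on $M$. By Pinsker's inequality, $C^\star\le c_M$ for a constant $c_M$ independent of $K$.

Apply Lemma 3 with $a=1$, $b=0$, $(q,\tilde q)=(f_0,f_3)$, and $q'=\tilde q'=\delta_*$, the point mass at $*$. Then $\bar q=q^+_{1/(2K^2)}$. The chain rule for divergence gives
$$
D_{\rm KL}(\bar q\|f_1)\le-\log\Big(1-\frac1{2K}\Big)+\frac K{2K^2}\le\frac3{2K}.
$$
Hence, uniformly for $t\le K\lambda/2$,
$$
p_t^{30}\ge P_t[\delta_*,\delta_*](0\text{ beats }1)-o(1).
$$
The same argument with the signs exchanged gives
$$
p_t^{21}\ge P_t[\delta_*,\delta_*](1\text{ beats }0)-o(1).
$$
Adding the two bounds, $p_t^{30}+p_t^{21}\ge1-o(1)$ on this range. By (3) and Lemma 1, $\underline\rho\ge K/(2c_M)$, which is unbounded in $K$. ∎

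## Appendix D: Proof of Theorem 3

Put $\Delta=M^{-2}$. Consider Bernoulli laws with means $u,v\in[1/2,1/2+1/M]$. By Taylor expansion, their divergence is $2(u-v)^2(1+O(1/M))$ and their squared Hellinger distance is $(u-v)^2(1+O(1/M))$, uniformly. As $M\to\infty$, it follows that $h^2\sim\Delta^2$ and
$$
C^\star\sim\frac1{\Delta^2}\sum_{r=1}^{M-1}\frac{M-r}{r^2}\sim\frac{\pi^2M}{6\Delta^2}.\tag{16}
$$
The bound (14) now gives $\overline\rho\le(12/\pi^2+o(1))M$.

For the lower bound, fix $M$ and consider a switch from $c$ to $b$ with $K=|b-c|\ge2$. Let $a$ be the neighbor of $b$ in the direction of $c$, so that
$$
f_a=\tfrac1Kf_c+(1-\tfrac1K)f_b.
$$
Put $z=\Delta/(2-1/K)$. Let $q'$ be the Bernoulli law whose mean lies between those of $f_b$ and $f_a$, at distance $z$ from that of $f_b$. The mean of $\bar q=\frac1Kf_b+(1-\frac1K)q'$ is then at distance $\Delta-(1-1/K)z=z$ from that of $f_a$. Hence
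$$
D'=\max\{D_{\rm KL}(q'\|f_b),\,D_{\rm KL}(\bar q\|f_a)\}=2z^2(1+O(1/M)).
$$

Let $t\le(1-\eta)\lambda/D'$. By (15), $P_t[q',f_b](b\text{ beats }a)\to1$. Lemma 3, with $(q,\tilde q)=(f_b,f_c)$ and $\tilde q'=f_b$, then gives $p_t^{cb}\to1$ uniformly. Letting $\eta\to0$, we obtain
$$
\liminf_{\alpha\to0}\frac1\lambda\sum_tp_t^{cb}\ge\frac{(2-1/K)^2}{2\Delta^2}\big(1+O(1/M)\big).
$$
The right sides sum over the pairs $(c,b)$ to $(2+o(1))M^2/\Delta^2$. By (3), Lemma 1 and (16), $\underline\rho\ge(12/\pi^2-o(1))M$. ∎
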